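\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

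\begin{document}
\title{Nested Eigenvalue Pairing and the Trace--Inverse\\ of Random Covariance Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among covariance matrices with given eigenvalues, a uniformly random (Haar) eigenbasis asymptotically maximizes the average log--determinant of the principal submatrices. We ask which basis minimizes their average trace--inverse. Equivalently, we ask which orthogonal transform best protects a full-rank Gaussian source against independent erasures, in the absence of noise. We construct a basis that pairs large eigenvalues with small ones, in nested order and in unequal proportions, and mixes each pair separately. In high dimension it attains the convex envelope $V$ of the Haar performance. This strictly improves on the Haar basis whenever the limiting spectrum has at least three points, and the gain can be arbitrarily large. We prove three converses. No basis goes below $V/2$. No basis whose two-sided prediction errors concentrate goes asymptotically below $V$. Finally, no basis goes below $V$, in any dimension, if the erasure probability is close enough to $0$ or $1$ for the given condition number, or if the condition number is close enough to $1$. In the last regime the asymptotic optimum is therefore determined exactly.
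\end{abstract}

\begin{IEEEkeywords}
Trace--inverse, two-sided prediction, erasures, unitary precoding, maximum entropy.
\end{IEEEkeywords}

\section{Introduction}

Let $\bm Y=(Y_1,\dots,Y_n)^T$ be a zero-mean Gaussian vector with covariance matrix $\bC$. Up to constants, the differential entropy of the samples in a set $\cS$ is the log--determinant of the principal submatrix $\bC_\cS$. Its per-sample average over sets of size $k$ is non-increasing in $k$ \cite{Han,DCT}. For $k<n$, this average depends on the eigenvectors of $\bC$ as well as on its eigenvalues. The best eigenvectors are easy to find. Jensen's inequality gives
\begin{equation}\label{eq:maxent}
\binom nk^{-1}\sum_{|\cS|=k}\log\det\bC_\cS\le\log\Bigg[\binom nk^{-1}\sum_{|\cS|=k}\det\bC_\cS\Bigg].
\end{equation}
The right side depends only on the eigenvalues, and a Haar basis attains it asymptotically per sample (see Sec.~\ref{s:versus}). Thus, the maximum-entropy (MaxEnt) principle recommends mixing all the eigenvalues together.

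Khina, Yeredor and Zamir \cite{KYZ} developed a parallel theory in which the trace--inverse (Tin) takes the place of the log--determinant. For general covariances they introduced
\[
M_k^{(n)}\triangleq\binom nk^{-1}\sum_{|\cS|=k}\frac1k\tr\bC_\cS^{-1}
\]
and proved that it is non-decreasing in $k$. This is the mean reciprocal error in predicting a sample from $k-1$ others, which may lie on either side of it. They also proposed minimum Tin (MinTin) as a time-symmetric substitute for MaxEnt; for stationary spectra, see also Georgiou \cite{Georgiou}. We seek the Tin counterpart of \eqref{eq:maxent}: how small can $M_k^{(n)}$ be for given eigenvalues, and in which basis?

The question has an operational meaning. Suppose that a Gaussian vector has covariance $\bK=\bC^{-1}$ and that its entries in $\cS$ are erased. The error covariance of their best reconstruction is $\bC_\cS^{-1}$. Hence a MinTin basis is a best orthogonal precoder against random erasures. The same trace is the Nystr\"om approximation error of $\bK$; see, e.g., \cite{Colbrook}.

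The precoding problem was posed by \"Oz\c{c}elikkale, Y\"uksel and Ozaktas \cite[Problem~P1]{OYO}, and we treat its real, noiseless, full-rank case. They derived first-order optimality conditions, solved special cases such as sources of rank one, and showed by example that the Fourier basis need not be optimal. For frames, Haikin, Zamir and Gavish \cite{HZG} observed that random subsets of many structured designs behave like those of a Haar frame. For two descriptions, transforms built from $2\times2$ blocks work best when large variances are paired with small ones \cite{GK,WOVR}. To our knowledge, the optimum under independent erasures was not known for general spectra, even up to a constant factor.

We show that the Haar performance is not convex in the eigenvalue law, so that it pays to split the spectrum into groups. The best splitting is a nested pairing, and its value is the convex envelope $V_p$ of the Haar performance, where $p$ is the erasure probability. Our main contribution is a set of converses for \emph{arbitrary} bases. For all parameters, $V_p$ is optimal within a factor of two, and it is asymptotically optimal among bases whose prediction errors concentrate. If the eigenvalues lie in $[1,\kappa]$ and $p(1-p)(\kappa-1)^2$ is below an inverse polynomial in $\kappa$, then $V_p$ is a lower bound for every basis in every dimension. We do not know whether this last restriction is needed.

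The scalar problem of computing the envelope is an instance of the optimal productive transport problem of Kolotilin, Corrao and Wolitzky \cite{KCW}. Nested two-point solutions, their description by differential equations, the form of the dual, and the gain from splitting three-point laws all appear there in general form. We derive them directly because the matrix converses require an explicit dual solution.

Sec.~\ref{s:main} states the results. Sec.~\ref{s:dual} solves the scalar problem, and Secs.~\ref{s:mmse} and~\ref{s:exact} prove the main theorem. Sec.~\ref{s:versus} compares the MinTin and MaxEnt bases, and Sec.~\ref{s:disc} concludes.

\subsection{Notation}

Matrices are real. We write $[n]=\{1,\dots,n\}$, $\be_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$. Throughout,
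\[
0<p<1,\qquad q\triangleq1-p,\qquad r\triangleq q/p,
\]
so that $1+r=1/p$. The random set $\cS\subseteq[n]$ contains each index independently with probability $p$, and $\E$ averages over $\cS$.

By scaling, we assume that the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\bC$ lie in $[1,\kappa]$, where $\kappa>1$. Their empirical law is $\mu_\bC$. The set of probability laws on $[1,\kappa]$, with the weak topology, is denoted by $\mathcal P$.

The linear minimum mean square error (MMSE) in predicting $Y_i$ from $\{Y_j\mid j\in\cS\setminus\{i\}\}$ is denoted by $x_i$. It is a function of $\cS$ with values in $[1,\kappa]$.

\section{Trace--Inverse for a Given Spectrum}\label{s:main}

\begin{defn}[Average Tin and fluctuation]
Let
\[
T_p(\bC)\triangleq\frac1n\E\tr\bC_\cS^{-1},\qquad v_p(\bC)\triangleq\frac1n\sum_{i=1}^n\Var x_i ,
\]
where the empty set has Tin zero.
\end{defn}

Adding an index raises the Tin by an amount in $[0,1]$, by \eqref{eq:rankone} below. Coupling $\cS$ with a uniform $k$-subset therefore gives $|T_p(\bC)-pM_k^{(n)}|\le\sqrt{pq/n}$ for $p=k/n$. All our results thus transfer to $M_k^{(n)}$.

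\begin{defn}[Haar value and its envelope]
For $\nu\in\mathcal P$, let $m_p(\nu)\in[1,\kappa]$ be the unique positive root $x$ of
\begin{equation}\label{eq:mean}
\int\frac{\lambda-x}{\lambda+rx}\,d\nu(\lambda)=0,\qquad\text{or equivalently,}\qquad\int\frac{d\nu(\lambda)}{\lambda+rx}=\frac px .
\end{equation}
Put $F_p(\nu)\triangleq p/m_p(\nu)$ and
\begin{equation}\label{eq:V}
V_p(\mu)\triangleq\min\left\{\int F_p(\nu)\,d\Pi(\nu)\ \middle|\ \int\nu\,d\Pi(\nu)=\mu\right\},
\end{equation}
where $\Pi$ ranges over probability laws on $\mathcal P$.
\end{defn}

The first integrand in \eqref{eq:mean} is strictly decreasing in $x$, so $m_p$ is well defined and continuous. By compactness, the minimum in \eqref{eq:V} is attained and $V_p$ is lower semicontinuous. The number $F_p(\nu)$ is the limit of $T_p$ in a Haar basis (Lem.~\ref{lem:haar}).

\begin{thm}[MinTin for a given spectrum]\label{thm:main}
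Let $0<p<1$ and $\kappa>1$.

(a) Let $\bL_n$ be $n\times n$ diagonal matrices with diagonal entries in $[1,\kappa]$ and $\mu_{\bL_n}\to\mu$. There are orthogonal matrices $\bU_n$ such that
\[
T_p(\bU_n^T\bL_n\bU_n)\to V_p(\mu),\qquad v_p(\bU_n^T\bL_n\bU_n)\to0 .
\]
Conversely, the following hold for every $n$ and every symmetric $n\times n$ matrix $\bC$ with eigenvalues in $[1,\kappa]$.

(b) $T_p(\bC)\ge\frac12V_p(\mu_\bC)$.

(c) $T_p(\bC)\ge V_p(\mu_\bC)-3\kappa\sqrt{v_p(\bC)}$.

(d) There is an absolute constant $c>0$ such that, whenever
\begin{equation}\label{eq:regime}
pq(\kappa-1)^2\le\frac1{c\kappa^c},
\end{equation}
we have
\[
T_p(\bC)\ge V_p(\mu_\bC)+\frac{pq}{c\kappa^c}\,v_p(\bC).
\]
\end{thm}

Condition \eqref{eq:regime} involves neither the dimension nor the shape of the spectrum. For any $\kappa$, it holds when $p$ is close enough to $0$ or $1$. It holds for all $p$ when $\kappa$ is close enough to $1$. Since $V_p$ is continuous (Lem.~\ref{lem:dual}), we obtain the following.

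\begin{corol}[Asymptotic optimum]
With $\bL_n$ as in Th.~\ref{thm:main}(a), all limit points of $\min_\bU T_p(\bU^T\bL_n\bU)$ lie in $[V_p(\mu)/2,V_p(\mu)]$. Under \eqref{eq:regime}, the minimum converges to $V_p(\mu)$, and every asymptotically optimal sequence of bases has $v_p\to0$.
\end{corol}

\begin{remark}
Let $\varrho_{ij}$ be the partial correlation of $Y_i$ and $Y_j$ given the samples in $\cS\setminus\{i,j\}$. Adding $j$ lowers $x_i$ by at most $\kappa\varrho_{ij}^2$. The Efron--Stein inequality then gives $v_p(\bC)\le\frac{pq\kappa^2}{n}\sum_{i\ne j}\E\varrho_{ij}^4$. Thus, $v_p\to0$ follows from an incoherence condition, and it allows different samples to have different prediction errors.
\end{remark}

We next describe the optimal splitting.

\begin{defn}[Pairing curve]\label{def:curve}
A pairing curve consists of continuous functions $\lambda_-,\lambda_+$ on an interval $[y_0,y_1]$, with
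\[
\lambda_-(y_0)=\lambda_+(y_0)=y_0,\qquad\lambda_-(y_1)=1,\qquad\lambda_+(y_1)=\kappa .
\]
Put $a(y)\triangleq y-\lambda_-(y)$ and $b(y)\triangleq\lambda_+(y)-y$. On $(y_0,y_1]$ we require that $\lambda_\pm$ be continuously differentiable, that $a,b>0$ and $\lambda_-'<0<\lambda_+'$, and that
\begin{equation}\label{eq:ode}
\omega_++\omega_-=1,\qquad\text{where}\quad\omega_+\triangleq\frac{a\lambda_+'}{2(\lambda_++ry)},\quad\omega_-\triangleq\frac{-b\lambda_-'}{2(\lambda_-+ry)} .
\end{equation}
Let $\nu_y$ be the law with masses at $\lambda_-(y)$ and $\lambda_+(y)$ proportional to $b(\lambda_-+ry)$ and $a(\lambda_++ry)$, respectively. Then $m_p(\nu_y)=y$. For $\lambda\in[1,\kappa]$, let $t(\lambda)$ be the unique $y$ with $\lambda\in\{\lambda_-(y),\lambda_+(y)\}$.
\end{defn}

\begin{thm}[Nested pairing]\label{thm:pair}
If $\mu$ has a positive, continuously differentiable density on $[1,\kappa]$, then the minimizer in \eqref{eq:V} is unique. It is a mixture of the laws $\nu_y$ along a pairing curve, and
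\[
V_p(\mu)=p\int\frac{d\mu(\lambda)}{t(\lambda)} .
\]
For every $\mu\in\mathcal P$, some minimizer uses only laws with at most two atoms.
\end{thm}

\section{Proof of Th.~\ref{thm:pair} via Duality}\label{s:dual}

The following lemma is proved in App.~\ref{app:curve}, by a shooting argument that also gives a way to compute the curve.

\begin{lem}[Existence of the curve]\label{lem:curve}
If $\mu$ has a positive, continuously differentiable density on $[1,\kappa]$, then it is a mixture of the laws $\nu_y$ along some pairing curve.
\end{lem}

Fix any pairing curve. On $[y_0,y_1]$ define
\[
N\triangleq\lambda_-+\lambda_++(r-1)y,\qquad D\triangleq\lambda_-\lambda_++ry^2,\qquad\Phi\triangleq qN/D .
\]
Differentiation gives
\[
DN'-ND'=a(\lambda_-+ry)\lambda_+'-b(\lambda_++ry)\lambda_-'+(r-1)D-2ryN .
\]
By \eqref{eq:ode}, the first two terms sum to $2(\lambda_-+ry)(\lambda_++ry)=2(D+ryN)$. Hence
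\begin{equation}\label{eq:phiprime}
\Phi'=r/D,\qquad(1+r)\Phi=N\Phi' .
\end{equation}
Extend $\Phi$ to a continuously differentiable function on $(0,\infty)$ by setting $\Phi(x)=qx/y_0^2$ for $x\le y_0$ and keeping $x^2\Phi'(x)$ constant for $x\ge y_1$. Then $0<\Phi'(x)\le x^{-2}$ everywhere, and so
\begin{equation}\label{eq:phibounds}
0<\Phi(x)\le\Phi(\infty)\le2,\qquad\Phi(\infty)-\Phi(x)\le1/x .
\end{equation}
With $\Psi(x)\triangleq1+x\Phi(x)/p$, define
\begin{align*}
h(\lambda,x)&\triangleq\frac{1+\Phi(x)(x-\lambda)}{\lambda+rx}=\frac{\Psi(x)}{\lambda+rx}-\Phi(x),\\
g(\lambda)&\triangleq h(\lambda,t(\lambda)),\\
Q_y(\lambda)&\triangleq(\lambda-\lambda_-(y))(\lambda_+(y)-\lambda).
\end{align*}
We call $g$ the \emph{potential} of the curve.

\begin{lem}[Duality]\label{lem:dual}
For $\lambda\in[1,\kappa]$ and $x>0$ we have $g(\lambda)\le h(\lambda,x)$, with equality only at $x=t(\lambda)$. Also,
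\begin{equation}\label{eq:hx}
\partial_yh(\lambda,y)=\frac{\Phi'(y)Q_y(\lambda)}{(\lambda+ry)^2},\qquad y\in[y_0,y_1].
\end{equation}
Moreover, $V_p$ is continuous and
\begin{equation}\label{eq:dual}
V_p(\mu)=\sup_g\int g\,d\mu,\qquad\mu\in\mathcal P,
\end{equation}
where the supremum is over the potentials of all pairing curves.
\end{lem}

\begin{IEEEproof}
Put
\[
\Xi(\lambda,x)\triangleq(\lambda+rx)^2\partial_xh(\lambda,x)=\Phi'(x)(x-\lambda)(\lambda+rx)+(1+r)\Phi(x)\lambda-r .
\]
Substituting \eqref{eq:phiprime} gives \eqref{eq:hx}. Outside $[y_0,y_1]$, our extension of $\Phi$ gives
\[
\partial_x\Xi=(\lambda+rx)\,[2\Phi'+(x-\lambda)\Phi'']>0 .
\]
Therefore $\Xi$ is negative for $x<t(\lambda)$ and positive for $x>t(\lambda)$. This proves the first assertion.

By \eqref{eq:mean}, every $\nu\in\mathcal P$ satisfies
\begin{equation}\label{eq:weak}
\int g\,d\nu\le\int h(\lambda,m_p(\nu))\,d\nu(\lambda)=F_p(\nu),
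\end{equation}
with equality iff $t(\lambda)=m_p(\nu)$ for $\nu$-almost every $\lambda$. Thus $\int g\,d\mu\le V_p(\mu)$, with equality if $\mu$ is a mixture of the laws $\nu_y$.

For $\lambda,x\in[1,\kappa]$ we have $|\partial_\lambda h|\le p^2\Psi(x)\le3\kappa$. Every potential is a minimum of such functions, so it is $3\kappa$-Lipschitz. Given $\mu$, take laws $\mu_j\to\mu$ with smooth positive densities, and the potentials $g_j$ supplied by Lem.~\ref{lem:curve}. Then
\[
V_p(\mu)\le\liminf_jV_p(\mu_j)=\liminf_j\int g_j\,d\mu_j=\liminf_j\int g_j\,d\mu .
\]
This proves \eqref{eq:dual}. Continuity follows from the common Lipschitz bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:pair}]
The mixture of Lem.~\ref{lem:curve} is optimal by \eqref{eq:weak}. Any other optimal mixture has equality in \eqref{eq:weak} almost surely. It therefore consists of the laws $\nu_y$, and the law of $y$ must be the image of $\mu$ under $t$. This gives uniqueness and the formula for $V_p$. For general $\mu$, pass to a limit of these minimizers, using the continuity of $V_p$ and the fact that laws with at most two atoms form a closed set.
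\end{IEEEproof}

\section{Proof of Th.~\ref{thm:main}(a)--(c) via MMSE Estimation}\label{s:mmse}

Let $\bR=\bR_\cS$ be $\bC_\cS^{-1}$ padded with zeros to size $n\times n$, and put $\bH\triangleq\E\bR$. Then $\tr\bH=nT_p(\bC)$ and $\tr(\bH\bC)=pn$. Let
\[
\bb_i\triangleq\be_i-\bR_{\cS\setminus\{i\}}\bC\be_i
\]
be the two-sided prediction-error filter of $Y_i$. It minimizes $\bw^T\bC\bw$ over vectors $\bw$ supported on $\cS\cup\{i\}$ with $w_i=1$, and
\begin{equation}\label{eq:moments}
\be_i^T\bb_i=1,\qquad\be_i^T\bC\bb_i=x_i .
\end{equation}
Partitioned-matrix inversion gives
\begin{equation}\label{eq:rankone}
\bR_{\cS\cup\{i\}}=\bR_{\cS\setminus\{i\}}+\frac{\bb_i\bb_i^T}{x_i},\qquad\mathbf0\preceq\bR\preceq\bC^{-1}\preceq\bI .
\end{equation}
In particular, $\|\bb_i\|^2\le x_i$. Write $\bD_x\triangleq\diag(x_1,\dots,x_n)$.

\begin{lem}[Averaged normal equations]\label{lem:normal}
We have
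\begin{equation}\label{eq:normal}
\bH\be_i=p\,\E\frac{\bb_i}{x_i},\qquad\E\{\bR\bD_x\}\be_i=p\,\E\bb_i,\qquad\bH\bC+r\,\E\{\bR\bD_x\}=\bI .
\end{equation}
\end{lem}

\begin{IEEEproof}
If $i\in\cS$, then $\bR\be_i=\bb_i/x_i$ and $\bR\bC\be_i=\be_i$. Otherwise, $\bR\be_i=\bm0$ and $\bR\bC\be_i=\be_i-\bb_i$. The pair $(x_i,\bb_i)$ is independent of the event $i\in\cS$. Averaging gives the first two identities and $\bH\bC\be_i=\be_i-q\,\E\bb_i$, which yields the third.
\end{IEEEproof}

Achievability rests on a standard consequence of free probability, derived in App.~\ref{app:haar}.

\begin{lem}[Haar basis]\label{lem:haar}
If $\mu_{\bL_n}\to\nu$ in $\mathcal P$ and $\bU_n$ is Haar orthogonal, then $T_p(\bU_n^T\bL_n\bU_n)\to F_p(\nu)$ and $v_p(\bU_n^T\bL_n\bU_n)\to0$ in probability.
\end{lem}

\begin{IEEEproof}[Proof of Th.~\ref{thm:main}(a)]
Take a minimizer of \eqref{eq:V} and partition $[1,\kappa]$ into short intervals. Merge all laws whose values of $m_p$ lie in the same interval. By \eqref{eq:mean}, the merged law has its $m_p$ in the closure of that interval. We obtain a finite mixture $\mu=\sum_\ell\pi_\ell\nu^{(\ell)}$ with value arbitrarily close to $V_p(\mu)$.

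Form a list of $n$ numbers in groups whose relative sizes tend to $\pi_\ell$ and whose laws tend to $\nu^{(\ell)}$. Match it with the eigenvalues of $\bL_n$ in increasing order. The average displacement tends to zero, so this splits the eigenvalues into groups with the same limits. Rotate each group separately, using Lem.~\ref{lem:haar}. For a block-diagonal matrix, $T_p$ and $v_p$ are the size-weighted averages of their values on the blocks. A diagonal argument over finer partitions completes the proof.
\end{IEEEproof}

For the converses, fix a pairing curve with potential $g$. By \eqref{eq:dual}, it suffices to bound $\tr g(\bC)$ uniformly over the curve.

\begin{IEEEproof}[Proof of Th.~\ref{thm:main}(b)]
Let $\bu_j$ be orthonormal eigenvectors of $\bC$, and put $\eta_j\triangleq\bu_j^T\bH\bu_j$. Both $\cS=\emptyset$ and $\cS=[n]$ have positive probability, so $0<\eta_j<1/\lambda_j$. Hence $\eta_j=1/(\lambda_j+rz_j)$ for some $z_j>0$. From $\tr(\bH\bC)=pn$ we get
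\begin{equation}\label{eq:balance}
\sum_j\eta_j\lambda_j=pn=\sum_j\eta_jz_j .
\end{equation}
By \eqref{eq:rankone}, $\bC^{-1}-\bR$ is positive semidefinite, and it dominates $\bb_i\bb_i^T/x_i$ when $i\notin\cS$. So, for any fixed $\bw$,
\[
\bw^T(\bC-\bC\bH\bC)\bw\ge q\,\E\frac{(\bw^T\bC\bb_i)^2}{x_i}\ge q\,\E\frac{2\bw^T\bC\bb_i-1}{x_i}=r\left(2\bw^T\bC\bH\be_i-H_{ii}\right).
\]
Take $\bw=\sum_jz_j^{-1}\bu_j\bu_j^T\be_i$ and sum over $i$. The left side becomes $r\sum_j\lambda_j\eta_j/z_j$, and the right side becomes $2r\sum_j\lambda_j\eta_j/z_j-r\tr\bH$. Thus $\sum_j\lambda_j\eta_j/z_j\le\tr\bH$. By Lem.~\ref{lem:dual}, \eqref{eq:balance} and \eqref{eq:phibounds},
\begin{align*}
\tr g(\bC)\le\sum_jh(\lambda_j,z_j)&=\tr\bH+\sum_j\eta_j\,[\Phi(\infty)-\Phi(z_j)]\,(\lambda_j-z_j)\\
&\le\tr\bH+\sum_j\frac{\lambda_j\eta_j}{z_j}\le2\tr\bH .
\end{align*}
\end{IEEEproof}

For part (c), we lift the scalar inequality $g\le h$ to matrices that need not commute.

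\begin{lem}[Matrix dual inequality]\label{lem:matrix}
Let $\bD=\diag(d_1,\dots,d_n)$ with $d_i>0$, and let $\bG=(\bC+r\bD)^{-1}$. Then
\[
\tr g(\bC)\le\sum_i\left[\Psi(d_i)G_{ii}-\Phi(d_i)\right].
\]
\end{lem}

\begin{IEEEproof}
The right side is the trace of $\mathbf W\triangleq\Psi(\bD)^{1/2}\bG\Psi(\bD)^{1/2}-\Phi(\bD)$. Fix $j$. For $\bu$ in the span of $\bu_1,\dots,\bu_j$, put $\bm z=(\lambda_j\bI+r\bD)\bu$. Since $\bu^T\bC\bu\le\lambda_j\|\bu\|^2$,
\[
\bm z^T\bG\bm z\ge2\bm z^T\bu-\bu^T(\bC+r\bD)\bu\ge\bm z^T(\lambda_j\bI+r\bD)^{-1}\bm z .
\]
For $\bw=\Psi(\bD)^{-1/2}\bm z$, this gives
\[
\bw^T\mathbf W\bw\ge\sum_ih(\lambda_j,d_i)w_i^2\ge g(\lambda_j)\|\bw\|^2 .
\]
These vectors $\bw$ form a $j$-dimensional subspace. By the Courant--Fischer theorem, the $j$th largest eigenvalue of $\mathbf W$ is at least $g(\lambda_j)$. Sum over $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:main}(c)]
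Take $d_i=1/\E\{1/x_i\}$. Then $H_{ii}=p/d_i$, so $\Psi(d_i)H_{ii}-\Phi(d_i)=H_{ii}$. Put $\mathbf Z\triangleq\E\{\bR(\bD_x-\bD)\}$. By \eqref{eq:normal}, $\bG-\bH=r\mathbf Z\bG$. Hence Lem.~\ref{lem:matrix} gives
\[
\tr g(\bC)\le\tr\bH+r\tr\big(\Psi(\bD)\mathbf Z\bG\big).
\]
The number $d_i$ minimizes $\E\{(x_i-d)^2/x_i\}$ over $d$. Since $\|\bb_i\|^2\le x_i$ and $x_i\ge1$,
\[
\|\mathbf Z\be_i\|^2\le p^2\,\E\frac{(x_i-d_i)^2}{x_i}\le p^2\Var x_i .
\]
Also, $\|r\bG\|_F\le\sqrt n$ and $\|\Psi(\bD)\|\le3\kappa/p$. By the Cauchy--Schwarz inequality, the error term is at most $3\kappa n\sqrt{v_p(\bC)}$.
\end{IEEEproof}

\section{Proof of Th.~\ref{thm:main}(d) via an Exact Gap Formula}\label{s:exact}

We express $\tr\bH-\tr g(\bC)$ as a non-negative term plus two cross terms, and show that under \eqref{eq:regime} the former dominates. Put
\[
\eps\triangleq\kappa-1,\qquad\theta\triangleq\eps\sqrt{pq}.
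\]
We write $A\lesssim B$ if $A\le c'\kappa^{c'}B$ for an absolute constant $c'$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In particular, the implied factors do not depend on $n$, on $p$ or on the curve. For $x\in[y_0,y_1]$, define the non-negative functions
\[
\sigma(\lambda,x)\triangleq h(\lambda,x)-g(\lambda),\qquad L(\lambda,x)\triangleq p\int_{t(\lambda)}^xQ_y(\lambda)\,dy .
\]
The following estimates are proved in App.~\ref{app:scalar}.

\begin{lem}[Uniform estimates along the curve]\label{lem:scalar}
There are functions $\alpha$ and $\gamma$ such that, for $\lambda\in[1,\kappa]$ and $y_0\le x\le y\le y_1$,
\begin{gather}
p\,a(x)b(x)\asymp x-y_0,\qquad b(x)\asymp\lambda_+(x)-y_0,\label{eq:s1}\\
\sigma(\lambda,x)\asymp pq\,L(\lambda,x),\qquad L(\lambda,x)\lesssim p^2\eps^4,\qquad\Phi'(x)\asymp q,\label{eq:s2}\\
p(x-y_0)Q_x(\lambda)^2\lesssim\eps^2L(\lambda,x),\label{eq:s3}\\
-p(y-x)Q_y(\lambda)\lesssim L(\lambda,x),\label{eq:s4}\\
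\big(\lambda x-\alpha(x)-\gamma(\lambda)\big)^2\lesssim\eps^2L(\lambda,x).\label{eq:s5}
\end{gather}
\end{lem}

Now let $d_i$ be the point of $[y_0,y_1]$ nearest to $1/\E\{1/x_i\}$, and let $\bD=\diag(d_1,\dots,d_n)$. Let $\mu_i$ be the spectral law of sample $i$, defined by $\int\varphi\,d\mu_i=\be_i^T\varphi(\bC)\be_i$. Set
\[
J_i\triangleq\int L(\lambda,d_i)\,d\mu_i+\E(x_i-d_i)^2,\qquad J\triangleq\sum_iJ_i .
\]

\begin{lem}[Gap formula]\label{lem:gap}
With $\bw_i\triangleq Q_{d_i}(\bC)(\bC+rd_i\bI)^{-1}\be_i$, we have
\[
\tr\bH-\tr g(\bC)=\sum_iA_i+\sum_iB_i+\Gamma,
\]
where
\begin{align*}
A_i&\triangleq\int\sigma(\lambda,d_i)\,d\mu_i+p\Phi'(d_i)\,\E\frac{(x_i-d_i)^2}{x_i},\\
B_i&\triangleq p\Phi'(d_i)\,\E\left\{\frac{x_i-d_i}{x_i}\,\bw_i^T\bb_i\right\},\\
\Gamma&\triangleq\sum_i\be_i^T\sigma(\bC,d_i)\,[\bC,\bH]\,\be_i .
\end{align*}
\end{lem}

\begin{IEEEproof}
By \eqref{eq:normal},
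\begin{equation}\label{eq:column}
\be_i+[\bC,\bH]\be_i=p\,\E\frac{(\bC+rx_i\bI)\bb_i}{x_i}.
\end{equation}
Eq.~\eqref{eq:hx} can be written as $rh(\lambda,d)=\Phi(d)+\Phi'(d)(d-\lambda)-\Phi'(d)Q_d(\lambda)/(\lambda+rd)$. It follows that
\[
(\lambda+rx)h(\lambda,d)=1+\Phi(d)(x-\lambda)+\Phi'(d)(x-d)\left[d-\lambda-\frac{Q_d(\lambda)}{\lambda+rd}\right].
\]
Multiply \eqref{eq:column} on the left by $\be_i^Th(\bC,d_i)$, and apply this identity and \eqref{eq:moments}. The right side becomes
\[
H_{ii}-p\Phi'(d_i)\,\E\frac{(x_i-d_i)^2}{x_i}-B_i .
\]
On the left, write $h=g+\sigma$. Sum over $i$ and use $\tr(g(\bC)[\bC,\bH])=0$.
\end{IEEEproof}

By \eqref{eq:s2}, $A_i\asymp pqJ_i$. The next two lemmas show that the cross terms can remove only a fraction of order $\theta$ of this.

\begin{lem}[Filter term]\label{lem:B}
There is an absolute constant $c'$ such that $-B_i\lesssim\theta\,pqJ_i$ whenever $\theta\le1/(c'\kappa^{c'})$.
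\end{lem}

\begin{IEEEproof}
If $J_i=0$ then $B_i=0$, so assume $J_i>0$. Write $d=d_i$ and
\[
W\triangleq\int(\lambda-d)^2\,d\mu_i,\qquad I\triangleq\int Q_d^2\,d\mu_i .
\]

\underline{\textit{A deterministic approximation of the filter:}}
We claim that there is a vector $\bb^\circ=\rho(\bC)\be_i$, with $1/\kappa\le\rho\le\kappa$ and $\int\rho\,d\mu_i=1$, such that
\begin{equation}\label{eq:filter}
\E\|\bb_i-\bb^\circ\|^2\lesssim pqW .
\end{equation}
If $p\le1/2$, take $\rho=1$. The definition of $\bb_i$ and $\|\bR\|\le1$ give $\E\|\bb_i-\be_i\|^2\le p\sum_{j\ne i}C_{ij}^2\le pW$.

If $p>1/2$, take $\bb^\circ=\bK\be_i/K_{ii}$, where $\bK=\bC^{-1}$. Every $\bw$ with $w_i=1$ satisfies
\[
\bw^T\bC\bw=1/K_{ii}+(\bw-\bb^\circ)^T\bC(\bw-\bb^\circ).
\]
Compare the minimizer $\bb_i$ with the restriction of $\bb^\circ$ to $\cS\cup\{i\}$. This gives
\[
\E\|\bb_i-\bb^\circ\|^2\le\kappa q\sum_{j\ne i}\frac{K_{ij}^2}{K_{ii}^2}\le\kappa^3q\,\|(\bK-d^{-1}\bI)\be_i\|^2\le\kappa^3qW,
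\]
and \eqref{eq:filter} is proved.

Replacing $\bb_i$ by $\bb^\circ$ in $B_i$ produces
\[
p\Phi'(d)\,\big(1-d\,\E\{1/x_i\}\big)\int\frac{Q_d(\lambda)\rho(\lambda)}{\lambda+rd}\,d\mu_i .
\]
This is non-negative. Indeed, the factor in parentheses is positive only if $d=y_1$, where $Q_d\ge0$, and negative only if $d=y_0$, where $Q_d\le0$. Since $\|\bw_i\|\le p\sqrt I$, the Cauchy--Schwarz inequality and \eqref{eq:filter} give
\begin{equation}\label{eq:Bbound}
-B_i\lesssim pq\,\sqrt{J_i}\,\sqrt{pq}\,\sqrt{p^2WI}.
\end{equation}
It remains to prove that $p^2WI\lesssim\eps^2J_i$.

\underline{\textit{Bounding $W$:}}
Let $m=\int\lambda\rho\,d\mu_i$. By \eqref{eq:moments}, $x_i-m=\be_i^T(\bC-d\bI)(\bb_i-\bb^\circ)$. Hence \eqref{eq:filter} gives
\[
|m-d|\lesssim\sqrt{J_i}+\sqrt{pq}\,W .
\]
Take $y=\min\{d+\sqrt{J_i},y_1\}$. Expanding the quadratic $Q_y$ around $d$,
\[
\int(\lambda-d)^2\rho\,d\mu_i=Q_y(d)+\big(\lambda_-(y)+\lambda_+(y)-2d\big)(m-d)-\int Q_y\,\rho\,d\mu_i .
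\]
By \eqref{eq:s1}, $pQ_y(d)\le p\,a(y)(\lambda_+(y)-y_0)\lesssim y-y_0$. The coefficient of $m-d$ has absolute value at most $\eps$. Finally, $-p\int Q_y\rho\,d\mu_i\lesssim\sqrt{J_i}$. This follows from \eqref{eq:s4} if $y<y_1$, and from $Q_y\ge0$ if $y=y_1$. Altogether,
\[
pW\lesssim(d-y_0)+\sqrt{J_i}+\theta\,pW .
\]
For $\theta$ as in the statement, the last term is absorbed, and
\begin{equation}\label{eq:W}
pW\lesssim(d-y_0)+\sqrt{J_i}.
\end{equation}

\underline{\textit{Bounding $WI$:}}
If $d-y_0\ge\sqrt{J_i}$, then \eqref{eq:W} and \eqref{eq:s3} give $p^2WI\lesssim p(d-y_0)I\lesssim\eps^2J_i$. Otherwise $pW\lesssim\sqrt{J_i}$. In that case we use $|Q_d(\lambda)|\le a(d)b(d)+2\eps|\lambda-d|$ and \eqref{eq:s1} to get
\[
pI\lesssim\eps^2\big(p\,a(d)b(d)+pW\big)\lesssim\eps^2\sqrt{J_i}.
\]
Again $p^2WI\lesssim\eps^2J_i$. Substituting in \eqref{eq:Bbound} completes the proof.
\end{IEEEproof}

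\begin{lem}[Commutator term]\label{lem:Gamma}
$|\Gamma|\lesssim\theta\,pqJ$.
\end{lem}

\begin{IEEEproof}
Let $\mathbf F=\bC\bD-\alpha(\bD)-\gamma(\bC)$. Its $i$th column has squared norm $\int(\lambda d_i-\alpha(d_i)-\gamma(\lambda))^2\,d\mu_i$, and $\mathbf F-\mathbf F^T=[\bC,\bD]$. Therefore \eqref{eq:s5} gives
\[
\|[\bC,\bD]\|_F\lesssim\eps\sqrt J .
\]
Let $\bP$ be the coordinate projection onto $\cS$. Subtract the last identity of \eqref{eq:normal} from its transpose, and use $\bR=\bP\bR\bP$ and $\bP\bC\bR=\bP$. This gives
\[
[\bC,\bH]=r\,\E[\bR,\bD_x]=r\,\E\{\bR\,[\bD_x,\bC]\,\bR\}.
\]
Hence $\|[\bC,\bH]\|_F\le r\,\E\|\bP[\bD_x,\bC]\bP\|_F$. Split $\bD_x=\bD+(\bD_x-\bD)$. The matrix $[\bD,\bC]$ has zero diagonal, so
\[
\E\|\bP[\bD,\bC]\bP\|_F^2=p^2\|[\bD,\bC]\|_F^2\lesssim p^2\eps^2J .
\]
In the other commutator, replace $\bC$ by $\bC-\frac{1+\kappa}2\bI$, whose norm is at most $\eps/2$. Since $x_i$ is independent of the event $i\in\cS$,
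\[
\E\|\bP[\bD_x-\bD,\bC]\bP\|_F^2\le\eps^2\,\E\|(\bD_x-\bD)\bP\|_F^2\le p\,\eps^2J .
\]
Thus $\|[\bC,\bH]\|_F\lesssim r\eps\sqrt{pJ}$. By \eqref{eq:s2},
\[
\sum_i\|\sigma(\bC,d_i)\be_i\|^2\lesssim(pq)^2p^2\eps^4J .
\]
The Cauchy--Schwarz inequality now gives $|\Gamma|\lesssim pq\cdot q\sqrt p\,\eps^3J\lesssim\theta\,pqJ$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:main}(d)]
By Lems.~\ref{lem:gap}--\ref{lem:Gamma}, there is $\chi=c'\kappa^{c'}\ge1$, with $c'$ absolute, such that for $\theta\le1/\chi$,
\[
\tr\bH-\tr g(\bC)\ge(\chi^{-1}-\chi\theta)\,pqJ .
\]
Choose $c$ so that $c\kappa^c\ge4\chi^4$ for all $\kappa>1$. Then \eqref{eq:regime} implies $\theta\le1/(2\chi^2)$, and the right side is at least $pqJ/(2\chi)$. Now use $J\ge n\,v_p(\bC)$ and take the supremum over $g$ in \eqref{eq:dual}.
\end{IEEEproof}

\section{MinTin versus MaxEnt Bases}\label{s:versus}

We first recall why a Haar basis attains \eqref{eq:maxent}. For $k<n$, let $\varphi(\bU)=\log\det(\bU^T\bL\bU)_{[k]}$. The Haar mean of $\varphi$ is the mean of the left side of \eqref{eq:maxent}, and the logarithm of the Haar mean of $e^\varphi$ is its right side. The gradient of $\varphi$ has Frobenius norm at most $2\kappa\sqrt n$. By sub-Gaussian concentration on the special orthogonal group \cite[Ch.~5]{Meckes}, the two quantities differ by $O(\kappa^2)$, which is negligible per sample.

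For the Tin, the Haar basis is suboptimal at every $p$, except possibly for spectra with one or two points.

\begin{thm}[Suboptimality of the Haar basis]\label{thm:strict}
If the support of $\mu\in\mathcal P$ has at least three points, then $V_p(\mu)<F_p(\mu)$ for every $0<p<1$.
\end{thm}

\begin{IEEEproof}
We use the splitting argument behind the twist condition of \cite{KCW}. Let $u(\lambda,x)=(\lambda-x)/(\lambda+rx)$, and evaluate $u$ and its derivatives $u_x,u_{xx}$ at $x=m_p(\mu)$. After multiplication by $(\lambda+rx)^2$, the functions $1,u,u_x$ form a basis of the polynomials in $\lambda$ of degree at most two. They are therefore linearly independent in $L^2(\mu)$. For any real $\tau$, their span contains a function $\varphi$ with
\[
\int\varphi\,d\mu=0,\qquad\int u\varphi\,d\mu=1,\qquad\int u_x\varphi\,d\mu=\tau .
\]
For small $|s|$, put $x(s)=m_p((1+s\varphi)\mu)$. Let $B=-\int u_x\,d\mu>0$. Implicit differentiation gives
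\[
x'(0)=\frac1B,\qquad x''(0)=\frac{2\tau}{B^2}+\frac1{B^3}\int u_{xx}\,d\mu .
\]
For large $\tau$, the second derivative of $1/x(s)$ at zero is negative. The equal mixture of $(1\pm s\varphi)\mu$ then has value below $F_p(\mu)$ for small $s\ne0$.
\end{IEEEproof}

\begin{example}[Unbounded gain]
Let $p=1/2$. A law with two equal atoms then has $m_p$ equal to their geometric mean. For $\ell\ge2$, take
\[
\mu=\frac12\delta_1+\frac1{2\ell}\delta_\ell+\frac{\ell-1}{2\ell}\delta_{\ell^3}.
\]
Pairing each of the two larger eigenvalues with an equal mass of the eigenvalue $1$ gives $V_p(\mu)\le\ell^{-3/2}$. For the Haar basis, \eqref{eq:mean} reads
\[
\frac1{1+x}=\frac1\ell\cdot\frac x{\ell+x}+\frac{\ell-1}\ell\cdot\frac x{\ell^3+x}.
\]
At $x=2\ell$ the right side already exceeds the left, so $F_p(\mu)>1/(4\ell)$. The Haar basis loses a factor of at least $\sqrt\ell/4$. In contrast, the basis of Th.~\ref{thm:main}(a) loses asymptotically at most a factor of two for any spectrum.
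\end{example}

\section{Discussion}\label{s:disc}

MaxEnt and MinTin give different answers to covariance completion \cite{KYZ,Georgiou}, and they also select different bases. Entropy is served by mixing the whole spectrum. For the Tin it is better to mix only within nested pairs of eigenvalues, so that samples from the outer pairs are harder to predict than those from the inner ones.

We have not proved that $T_p(\bC)\ge V_p(\mu_\bC)$ outside \eqref{eq:regime}, although we conjecture that it always holds. By Th.~\ref{thm:main}(b) and (c), a counterexample could gain at most a factor of two, and its two-sided prediction errors would have to fluctuate with the erasure pattern. Adding noise to the unerased samples is a further open direction.

\appendices

\section{Proof of Lem.~\ref{lem:curve}}\label{app:curve}

Let $f$ be the density, extended to a positive, continuously differentiable function on a neighborhood of $[1,\kappa]$. With $a=y-\lambda_-$ and $b=\lambda_+-y$, consider the system
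\begin{equation}\label{eq:flow}
\dot\lambda_-=\frac{b(\lambda_-+ry)}{f(\lambda_-)},\qquad\dot\lambda_+=-\frac{a(\lambda_++ry)}{f(\lambda_+)},\qquad\dot y=-\frac{a^2}{2f(\lambda_+)}-\frac{b^2}{2f(\lambda_-)}
\end{equation}
in a time variable $s\ge0$, started at $(\lambda_-,\lambda_+,y)=(1,\kappa,y_1)$ with $y_1\in[1,\kappa]$. Stop when $ab=0$. Until then, the solution stays in $[1,\kappa]^3$.

Points with $a=b=0$ are equilibria and cannot be reached in finite time. If $a=0<b$, then $\dot a<0$. If $b=0<a$, then $\dot b=-a(\lambda_++ry-a/2)/f(\lambda_+)<0$. Both kinds of stop are thus transversal. By continuous dependence on the initial data, the values of $y_1$ that stop at $a=0$ and those that stop at $b=0$ form disjoint, relatively open subsets of $[1,\kappa]$. The first contains $1$ and the second contains $\kappa$. By connectedness, the solution never stops for some $y_1$.

Along that solution, $\lambda_-$ strictly increases, while $\lambda_+$ and $y$ strictly decrease. The difference $\lambda_+-\lambda_-=a+b$ decays exponentially, so all three variables converge to a common limit $y_0$. Using $y$ as the parameter gives a pairing curve, because \eqref{eq:flow} implies \eqref{eq:ode}. Finally, the first two equations of \eqref{eq:flow} give
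\[
\mu=\int_0^\infty\left[b(\lambda_-+ry)\,\delta_{\lambda_-}+a(\lambda_++ry)\,\delta_{\lambda_+}\right]ds ,
\]
which is a mixture of the laws $\nu_y$.

\section{Proof of Lem.~\ref{lem:haar}}\label{app:haar}

Let $\bC=\bU_n^T\bL_n\bU_n$. We use the free compression theorem \cite{NS,CS}: the expected eigenvalue law of the leading $\lfloor pn\rfloor\times\lfloor pn\rfloor$ submatrix of $\bC$ converges to the law with $R$-transform $w\mapsto R_\nu(pw)$. In terms of the Cauchy transform $G$ of that law, this says
\[
pG(z)=\int\frac{d\nu(\lambda)}{z+r/G(z)-\lambda}
\]
for large negative $z$, and hence for all $z\le0$ by analyticity. At $z=0$, comparison with \eqref{eq:mean} shows that the limiting inverse moment $-G(0)$ equals $1/m$, where $m=m_p(\nu)$.

In this appendix, let $\E$ average over $\bU_n$ as well as $\cS$. By permutation invariance and the concentration of $|\cS|$,
\[
\frac1n\sum_i\E\frac1{x_i}=\frac1p\,\E\,T_p(\bC)\to\frac1m .
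\]
Next, $\sum_{i\notin\cS}x_i$ is the Tin of the submatrix of $\bC^{-1}$ on the complement of $\cS$. Apply the same argument to $\bC^{-1}$, with $q$ in place of $p$. The root of \eqref{eq:mean} becomes $1/m$, and so $\frac1n\sum_i\E x_i\to m$. Combining the two limits,
\[
\frac1n\sum_i\E\frac{(x_i-m)^2}{x_i}\to0 .
\]
Since $1\le x_i\le\kappa$, both assertions follow.

\section{Proof of Lem.~\ref{lem:scalar}}\label{app:scalar}

\underline{\textit{Proof of \eqref{eq:s1} and \eqref{eq:s2}:}}
On the curve, $N$, $D$ and $\lambda+ry$ are all $\asymp1/p$. Hence $\Phi\asymp\Phi'\asymp q$. Evaluating $\Xi(\lambda,y)=\Phi'(y)Q_y(\lambda)$ at $\lambda=y$ gives
\[
p\,\Phi'ab=y\Phi-q .
\]
The right side vanishes at $y_0$ and has derivative $\asymp q$. Thus $pab\asymp y-y_0$. In particular $y-y_0\lesssim b$, so $\lambda_+-y_0=b+(y-y_0)\asymp b$. Integrating \eqref{eq:hx} gives $\sigma\asymp pqL$. The bound on $L$ follows from $|Q_y|\le\eps^2$ and $y_1-y_0\lesssim p\eps^2$.

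We record for later use that
\begin{equation}\label{eq:Qy}
\partial_yQ_y=\lambda_+'(\lambda-\lambda_-)+|\lambda_-'|(\lambda_+-\lambda),\qquad\lambda_+'\lesssim\frac1{pa},\qquad|\lambda_-'|\lesssim\frac1{pb},
\end{equation}
where the inequalities come from $\omega_\pm\le1$. Write $t=t(\lambda)$, and let $\mathcal I$ be the interval between $x$ and $t$. Then $L(\lambda,x)=p\int_{\mathcal I}|Q_y|\,dy$.

\underline{\textit{Proof of \eqref{eq:s3}:}}
Assume $x>y_0$ and $Q_x\ne0$. By \eqref{eq:Qy} and \eqref{eq:s1}, $|\partial_yQ_y|\le\chi\eps^2/(y-y_0)$ for some $1\le\chi\lesssim1$. Put $\delta=|Q_x|/(2\chi\eps^2)\le1/2$. Then $|Q_y|\ge|Q_x|/2$ at all points of the curve with
\[
\left|\log\frac{y-y_0}{x-y_0}\right|\le\delta .
\]
Since $Q_t=0$, the part of this range on the side of $t$ lies inside $\mathcal I$. Its length is at least $(x-y_0)\delta/2$. Hence $L\ge p(x-y_0)\delta|Q_x|/4$, as required.

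\underline{\textit{Proof of \eqref{eq:s4}:}}
Assume $y>x$ and $Q_y<0$, so that $y<t$. For $y_0<z\le y$, let $u(z)$ be the distance from $\lambda$ to $[\lambda_-(z),\lambda_+(z)]$. Then
\begin{equation}\label{eq:outside}
\frac{|Q_z|}{ab}=u\left(\frac u{ab}+\frac1a+\frac1b\right).
\end{equation}
Here $u$ is decreasing, $a$ is increasing, and $b$ is comparable to an increasing function by \eqref{eq:s1}. So the value of \eqref{eq:outside} at $y$ is $\lesssim$ its value at $z$. For $z\in[(x+y)/2,y]$, \eqref{eq:s1} also gives $a(z)b(z)\asymp a(y)b(y)$. Therefore $|Q_y|\lesssim|Q_z|$ on this interval. Integrate over it.

\underline{\textit{Proof of \eqref{eq:s5}:}}
Let $\lambda_*=\omega_+\lambda_-+\omega_-\lambda_+\in[1,\kappa]$, and define
\[
\alpha(x)=\int_{y_0}^x\lambda_*(y)\,dy,\qquad\gamma(\lambda)=\lambda t(\lambda)-\alpha(t(\lambda)).
\]
Then $\lambda x-\alpha(x)-\gamma(\lambda)=\int_t^x(\lambda-\lambda_*)\,dy$. Since $|\lambda-\lambda_*|\le\eps$,
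\begin{equation}\label{eq:square}
\left(\int_{\mathcal I}|\lambda-\lambda_*|\,dy\right)^2\le2\eps\int_{\mathcal I}|y-x|\,|\lambda-\lambda_*|\,dy .
\end{equation}
By \eqref{eq:ode}, $\omega_\pm\le p\eps|\lambda_\pm'|$. Thus
\[
|\lambda-\lambda_*|\le p\eps\,\Theta,\qquad\Theta\triangleq\lambda_+'|\lambda-\lambda_-|+|\lambda_-'|\,|\lambda_+-\lambda| .
\]
If $x>t$, then $\Theta=\partial_yQ_y$ on $\mathcal I$. If $x<t$, then $\Theta-\partial_yQ_y$ equals $2|\lambda_-'|u$ or $2\lambda_+'u$, with $u$ as above. In that case \eqref{eq:Qy}, \eqref{eq:outside} and \eqref{eq:s1} give
\[
0\le\Theta-\partial_yQ_y\lesssim\frac{|Q_y|}{pab}\lesssim\frac{|Q_y|}{y-y_0}\le\frac{|Q_y|}{y-x}.
\]
The functions $\lambda_\pm$ are absolutely continuous on $[y_0,y_1]$, so in both cases integration by parts gives $\int_{\mathcal I}|y-x|\,\partial_yQ_y\,dy=\int_{\mathcal I}|Q_y|\,dy$. Consequently $p\int_{\mathcal I}|y-x|\,\Theta\,dy\lesssim L(\lambda,x)$, and \eqref{eq:square} yields \eqref{eq:s5}.

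\end{document}
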